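# Sample size bounds for well-conditioned stochastic linear complementarity problems with recourse

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many independent scenarios are needed to solve Lin's recourse formulation of a stochastic linear complementarity problem in $n$ variables, when the data and the decision have bounded Euclidean norms. For the corresponding least squares problem, $O(\log n)$ scenarios give any fixed accuracy. We show that here every method needs, in the worst case, at least $\exp((\log n)^{1/4-o(1)})$ scenarios to reach a small absolute accuracy. This holds even for symmetric positive definite matrices with condition number at most 60 and a known feasible region. The Monte Carlo penalty method, with a large penalty and globally solved subproblems, reaches every fixed accuracy with $O(n/\log n)$ scenarios. These bounds do not meet. We prove nevertheless that this method is optimal among all methods, up to a polynomial change in the accuracy and a rescaling of $n$ that depends only on the accuracy. For accuracy $n^{-a}$ with fixed $a>0$, the optimal sample size is $n^{1+2a+o(1)}$.

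## 1. Introduction

Complementarity problems describe equilibria in economics and engineering, and their data often have to be inferred from observations. The stochastic linear complementarity problem asks for $x\in\mathbb R^n$ with
$$0\le x\perp F(x,\omega):=M(\omega)x+q(\omega)\ge0\quad\text{a.s.}\tag{1.1}$$
A solution common to all scenarios seldom exists. One may instead replace $F$ by its mean [9], minimize an expected residual [5], or allow a nonnegative recourse term and minimize its cost [14]. This paper concerns the third approach.

Write $t_+=\max\{t,0\}$ and $t_-=(-t)_+$, componentwise for vectors, and put $u=F_-$ and $v=F_+$. Lin [13] proved that the model with quadratic recourse cost is equivalent to
$$\min\ \theta(x):=\mathbb E\|u(x,\omega)\|^2\quad\text{s.t.}\quad x\ge0,\quad x\circ F(x,\omega)\le0\ \text{ a.s.},\tag{1.2}$$
where $\circ$ is the componentwise product. The method of [13] draws independent scenarios $\omega_1,\dots,\omega_N$ and minimizes
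$$\frac1N\sum_{l=1}^N\Big(\|u(x,\omega_l)\|^2+\rho\,\|x\circ v(x,\omega_l)\|^2\Big).\tag{1.3}$$
It is shown there that the method is consistent as $N,\rho\to\infty$. This leaves open how large $N$ must be, and whether another method could work with far fewer scenarios.

We study these questions in the following setting. Norms are Euclidean, or the induced operator norms. Let $\mathcal P_n$ be the class of distributions with $\|M(\omega)\|\le1$ and $\|q(\omega)\|\le1$. Let $\mathcal S_n\subset\mathcal P_n$ consist of the finitely supported distributions for which every $M(\omega)$ is symmetric with spectrum in $[1/60,1]$. Put $X=\{x\ge0:\|x\|\le1\}$, and let $\theta^*$ be the optimal value of (1.2) over $X$. We measure infeasibility by
$$p(x):=\mathbb E\|\min\{x,v(x,\omega)\}\|^2 .$$
A point $x\ge0$ is feasible exactly when $p(x)=0$.

**Definition 1.1.** Let $0<\varepsilon\le1$. A point $x\ge0$ is an *$\varepsilon$-solution* if $\theta(x)\le\theta^*+\varepsilon$ and $p(x)\le\varepsilon^2$.

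- $N_{\rm MC}(n,\varepsilon)$ is the least $N$ such that, for every problem in $\mathcal P_n$ and every $\rho\ge10^4n\varepsilon^{-4}$, all global minimizers of (1.3) over $X$ are $\varepsilon$-solutions with probability at least $2/3$.
- $N_*(n,\varepsilon)$ is the least $N$ for which some method returns an $\varepsilon$-solution with probability at least $2/3$ for every problem in $\mathcal S_n$. A method is any rule, possibly randomized, applied to $N$ independent copies of $(M,q)$. Its computing time is unrestricted.

Clearly $N_*\le N_{\rm MC}$. Earlier work leaves a wide range for these numbers.

- Covering arguments give sample sizes linear in $n$ [18]. Linear growth can be necessary for sample average approximation with general convex integrands [6, 8]. Those examples do not bound $N_*$, since bounded convex Lipschitz problems can be solved from $O(\varepsilon^{-2})$ samples in every dimension [16]; see also [15].
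- If $\|F_-\|^2$ is replaced by $\|F\|^2$, matrix concentration [19] gives uniform accuracy $\varepsilon$ on $X$ from $O(\varepsilon^{-2}\log n)$ samples.

The function $\theta$ is convex, and each scenario of a problem in $\mathcal S_n$ is a well-conditioned convex quadratic program. One might therefore expect $N_*$ to grow at most logarithmically. Our results are as follows.

- For $\varepsilon$ below an absolute constant and $n$ large (Theorem 4.4),
$$N_*(n,\varepsilon)\ge\varepsilon^{-2}\exp\big(c(\log n/\log\log n)^{1/4}\big).$$
- For every fixed $\varepsilon$, $N_{\rm MC}(n,\varepsilon)=O(n/\log n)$ (Theorem 2.4).
- No method on $\mathcal S_n$ does essentially better than (1.3) does on all of $\mathcal P_n$, in the sense that (Theorem 3.4)
$$N_{\rm MC}(n,\varepsilon)\le N_*(\lceil C\varepsilon^{-4}n\rceil,c\varepsilon^8)+C\varepsilon^{-8}.$$
- For $\varepsilon=n^{-a}$ with fixed $a>0$, both numbers equal $n^{1+2a+o(1)}$ (Theorem 4.6).

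The closest work in technique is that of Briët, Dvir and Gopi [3], who relate slow uniform laws of large numbers on the Boolean cube to locally decodable codes; see also [4]. We take from them the idea of using such codes. At fixed accuracy that approach needs codes with a bounded number of queries, and the known ones are too long to give Theorem 4.4. Our main step is an amplification by tensor powers, which obtains a constant gap from a code with an unbounded number of queries.

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line. The vector of ones is $e$. The vector $\sigma$ is a sign vector, uniformly distributed whenever we average over it.

## 2. Sufficient sample sizes

Both the upper and the lower bounds pass through the following quantity.

**Definition 2.1.** Let
$$R(n,N):=\max\ \mathbb E\max_{\|x\|\le1}\frac1N\sum_{j=1}^N\sigma_j\|(A_jx+b_j)_+\|^2,$$
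where the outer maximum is over $A_j\in\mathbb R^{n\times n}$ and $b_j\in\mathbb R^n$ with $\|A_j\|\le1$ and $\|b_j\|\le1$.

Padding with zeros shows that $R$ is nondecreasing in $n$, and that rectangular matrices with both dimensions at most $n$ may be used.

**Theorem 2.2.** (i) $N_{\rm MC}(n,\varepsilon)\le Cn\varepsilon^{-2}\log(2/\varepsilon)$.

(ii) There is an absolute constant $c_0\in(0,1)$ such that $R(n,N)+N^{-1/2}\le c_0\varepsilon^4$ implies $N_{\rm MC}(n,\varepsilon)\le N$.

*Proof.* Let $\theta_N$ and $p_N$ be the sample versions of $\theta$ and $p$. Let $x^*$ attain $\theta^*$, and let $x_N$ minimize (1.3) over $X$. The penalty term vanishes at $x^*$ almost surely, and $\theta_N(x^*)\le4$. Since $\|\min\{x,v\}\|^2\le x^Tv\le\sqrt n\|x\circ v\|$, we obtain
$$\theta_N(x_N)\le\theta_N(x^*),\qquad p_N(x_N)\le\sqrt{4n/\rho}\le\varepsilon^2/50.\tag{2.1}$$

(i) This is the usual covering argument. On $X$, the integrand of $\theta$ is 4-Lipschitz with values in $[0,4]$, and the integrand of $p$ has values in $[0,1]$. The functions $\sqrt p$ and $\sqrt{p_N}$ are $\sqrt2$-Lipschitz.

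Take an $(\varepsilon/40)$-net of $X$ with at most $(1+80/\varepsilon)^n$ points. For $N$ of the stated size, the Hoeffding and Chernoff bounds show that, with probability at least $2/3$, every net point satisfies
$$|\theta_N-\theta|\le\varepsilon/4,\qquad p\ge\varepsilon^2/4\ \Longrightarrow\ p_N\ge\varepsilon^2/8.$$
Then $\sup_X|\theta_N-\theta|\le\varepsilon/2$, so $\theta(x_N)\le\theta^*+\varepsilon$. By (2.1), the net point nearest to $x_N$ has $p_N<\varepsilon^2/8$, and hence $p<\varepsilon^2/4$. Therefore $p(x_N)\le\varepsilon^2$.

(ii) Put $\Delta=R(n,N)+N^{-1/2}$. For a random pair $(A,b)$ with norms at most one, let $Z(x)$ be the sample mean of $\|(Ax+b)_+\|^2$ minus its expectation. Symmetrization gives $\mathbb E\sup_X(\pm Z)\le2R(n,N)$. Moreover,
$$\sup|Z|\le\sup(Z-Z(0))+\sup(Z(0)-Z)+|Z(0)|.$$
Since $\mathbb EZ(0)=0$ and $\mathbb E|Z(0)|\le N^{-1/2}$, it follows that $\mathbb E\sup|Z|\le4\Delta$. In particular, $\mathbb E\sup_X|\theta_N-\theta|\le4\Delta$.

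For $a\ge0$, $f\in\mathbb R$ and $0<\lambda\le1$, we have
$$\min\{a,f_+\}^2=f_+^2-(f-a)_+^2-2a(f-a)_+,$$
$$0\le\lambda^{-1}\big[(f-a+\lambda a)_+^2-(f-a)_+^2\big]-2a(f-a)_+\le\lambda a^2 .$$
Apply these with $a=x_i$ and $f=F_i$, and sum over $i$. Up to an error in $[0,\lambda]$, the integrand of $p$ is a combination of three functions $\|(Ax+b)_+\|^2$ with $\|A\|,\|b\|\le2$. The coefficients have modulus at most $1/\lambda$. Hence
$$\mathbb E\sup_X|p_N-p|\le\lambda+C\Delta/\lambda .$$
Take $\lambda=\sqrt\Delta$. If $c_0$ is small, Markov's inequality gives $\sup|\theta_N-\theta|\le\varepsilon/2$ and $\sup|p_N-p|\le\varepsilon^2/2$ simultaneously with probability at least $2/3$. Now apply (2.1). ∎

The next lemma improves on the covering argument when $\varepsilon$ is fixed. Its estimator follows the Fourier method of Lepski, Nemirovski and Spokoiny [12], and its use of mutual information is in the spirit of [11, 17].

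**Lemma 2.3.** If $n\ge2$, $n^{-1/4}\le\delta\le1$ and $N\ge n/(\delta^3\log n)$, then $R(n,N)\le C\delta$.

*Proof.* Put $T=\sqrt{n/\delta}$ and $\tau^2=\delta\log n/(2n)$, so that $\exp(\tau^2T^2/2)=n^{1/4}$.

(i) We first estimate $\|a_+\|^2$, where $\|a\|\le2$, from one observation $V\sim\mathcal N(a,\tau^2I_n)$. We have
$$t|t|=\frac4\pi\int_0^\infty\frac{\xi t-\sin\xi t}{\xi^3}\,d\xi .$$
Define
$$\psi(t):=\frac4\pi\int_0^\infty\frac{\xi t-\mathbf 1_{\{\xi\le T\}}\exp(\tau^2\xi^2/2)\sin\xi t}{\xi^3}\,d\xi .$$
Since $\mathbb E\sin\xi V_i=\exp(-\tau^2\xi^2/2)\sin\xi a_i$, we get $\big|\mathbb E\psi(V_i)-a_i|a_i|\big|\le T^{-2}$. The function $(\exp(\tau^2\xi^2/2)-1)/\xi^2$ is increasing, so differentiation under the integral gives
$$|\psi'(t)|\le2|t|+\frac{4n^{1/4}}{\pi T}\le2|t|+2n^{-1/4}.$$
Thus $\frac12\sum_i(V_i^2-\tau^2+\psi(V_i))$ estimates $\|a_+\|^2$ with bias at most $\delta$. By the Gaussian Poincaré inequality, its variance is at most
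$$\tau^2\big(8(4+n\tau^2)+2\sqrt n\big)\le C\delta n^{-1/2}\log n\le C\delta^2 .$$
Let $\hat h(V)$ be this estimator clipped to $[0,4]$. Then $\mathbb E\big|\hat h(V)-\|a_+\|^2\big|\le C\delta$.

(ii) Let $A_j,b_j$ and $x^\sigma$ attain the maxima in Definition 2.1. Let $g,g'$ be standard Gaussian vectors, independent of each other and of $\sigma$, and put
$$W=x^\sigma+\tau g,\qquad V_j=A_jW+b_j+\tau(I-A_jA_j^T)^{1/2}g'.$$
Given $\sigma$, the vector $V_j$ has law $\mathcal N(A_jx^\sigma+b_j,\tau^2I)$.

The signs are independent. Comparing the conditional law of $W$ with $\mathcal N(0,\tau^2I)$, we see that the mutual informations satisfy
$$\sum_j\mathrm I(\sigma_j;W)\le\mathrm I(\sigma;W)\le\frac1{2\tau^2}.$$
Pinsker's inequality gives $\mathbb E[\sigma_j\hat h(V_j)]\le4\sqrt{\mathrm I(\sigma_j;W)/2}$. Together with (i) and the Cauchy–Schwarz inequality, this yields
$$R(n,N)\le C\delta+\frac2{\tau\sqrt N}\le C\delta.\qquad∎$$

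**Theorem 2.4.** For every fixed $\varepsilon$ and all sufficiently large $n$,
$$N_{\rm MC}(n,\varepsilon)\le C\varepsilon^{-12}\,n/\log n .$$

*Proof.* Apply Lemma 2.3 with $\delta$ a small multiple of $\varepsilon^4$, and then Theorem 2.2(ii). ∎

**Remark 2.5.** For $x\ge0$ we have $\theta(x)+p(x)=\mathbb E\|\min\{x,F(x,\omega)\}\|^2$. The uniform estimates above therefore show that, on $\mathcal P_n$, the expected residual of [5] based on the minimum function can also be minimized over $X$ to any fixed accuracy from $O(n/\log n)$ scenarios.

## 3. Comparison between the penalty method and arbitrary methods

We now prove that a large value of $R$ obstructs every method. Such converses are known in supervised learning [2], but they fail in stochastic convex optimization [6]. Here the complementarity constraints supply the missing nonconvexity.

The first step replaces points of the ball by sign vectors. For $y\in\mathbb R^L$, write $\hat y=(y,\sqrt L)\in\mathbb R^{L+1}$.

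**Lemma 3.1.** Suppose that $0<\delta\le1$ and $R(n,K)\ge\delta$. There are an integer $L$ with $2n\le L\le Cn/\delta$, matrices $\hat A_j\in\mathbb R^{n\times(L+1)}$ with $\|\hat A_j\|\le\sqrt2$, and vectors $y^\sigma\in\{\pm1\}^L$ such that the functions
$$h_j(y):=\|(\hat A_j\hat y)_+\|^2,\qquad H_\sigma(y):=\frac1K\sum_{j=1}^K\sigma_jh_j(y)$$
satisfy $\mathbb EH_\sigma(y^\sigma)\ge c_1\delta L$, where $c_1>0$ is absolute.

*Proof.* Kashin's theorem [10] provides an absolute constant $C_0\ge1$ and a matrix $U\in\mathbb R^{n\times2n}$ with orthonormal rows such that $\|U^Tw\|_1\ge\sqrt{2n}\,\|w\|/C_0$ for all $w$. By comparison of support functions, every point of the unit ball has the form $C_0(2n)^{-1/2}U\xi$ with $\xi\in[-1,1]^{2n}$.

Let $k=\lceil10C_0/\delta\rceil$ and $L=2nk$. Let $P:\mathbb R^L\to\mathbb R^{2n}$ average consecutive groups of $k$ coordinates, and put $W=C_0(2n)^{-1/2}UP$. Then $\|W\|\le C_0/\sqrt L$.

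Let $A_j,b_j,x^\sigma$ attain $R(n,K)$. Every number in $[-1,1]$ is within $1/k$ of an average of $k$ signs. So there is $y^\sigma\in\{\pm1\}^L$ with $\|Wy^\sigma-x^\sigma\|\le\delta/10$. Replacing $x^\sigma$ by $Wy^\sigma$ changes $\|(A_jx+b_j)_+\|^2$ by at most $\delta/2$. It remains to take $\hat A_j=C_0^{-1}[\sqrt LA_jW,\ b_j]$ and $c_1=1/(2C_0^2)$. ∎

The next lemma concerns a problem in two variables whose optimal points are $(1,0)$ and $(0,1)$. For $s,t\ge0$, put
$$g(s,t):=\tfrac12(5-2s-5t)_+^2+\tfrac12(5-5s-2t)_+^2,$$
$$w(s,t):=\max\big\{\min\{s,(s+2t-1)_+\},\ \min\{t,(2s+t-1)_+\}\big\}.$$

**Lemma 3.2.** For $s,t\ge0$ and $0\le\beta\le1/4$,
$$g(s,t)+\beta(s-t)^2\ge\tfrac92+\beta-24\,w(s,t),\qquad|s-t|\le1+w(s,t).$$

*Proof.* By symmetry, assume $s\ge t$. We have $(s-1)_+\le w$, which proves the second inequality. The first is trivial if $w\ge1/5$, so assume $w<1/5$.

If $2s+t\le6/5$, then $s+t\le4/5$. Convexity gives $g\ge(5-\frac72(s+t))^2\ge4.84>\frac92+\beta$.

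If $2s+t>6/5$, then $t\le w$. The tangent inequality at $(1,0)$ gives
$$\tfrac12(5-2s-5t)_+^2+\beta(s-t)^2\ge\tfrac92+\beta-(6-2\beta)(s-1)-(15+2\beta)t\ge\tfrac92+\beta-21w.\qquad∎$$

**Theorem 3.3.** There are absolute constants $c,C>0$ with the following property. If $0<\delta\le1$, $R(n,K)\ge\delta$ and $K\ge C\delta^{-2}$, then
$$N_*(n',\varepsilon)\ge c\,\delta^4\varepsilon^{-2}K\qquad\text{for all }n'\ge Cn/\delta\text{ and }0<\varepsilon\le c\delta .$$
The problems that force this bound all have the same scenarios, and hence the same feasible region.

*Proof.* (i) *Construction.* Take $L$, $\hat A_j$ and $y^\sigma$ from Lemma 3.1. We may assume $n'\ge6L$. Put $S_j=(2I-\hat A_j^T\hat A_j)^{1/2}$, and define matrices with $n'-2L$ rows by
$$B_{j,+1}=\begin{pmatrix}\hat A_j\\ S_j\\ -S_j\\ 0\end{pmatrix},\qquad B_{j,-1}=\begin{pmatrix}-\hat A_j\\ 0\end{pmatrix}.$$
They have norm at most 2, and
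$$\|(B_{j,+1}\hat y)_-\|^2=2\|\hat y\|^2-h_j(y),\qquad\|(B_{j,-1}\hat y)_-\|^2=h_j(y).\tag{3.1}$$
Let $\bar B_{j,\zeta}$ consist of the first $L$ columns of $B_{j,\zeta}$.

Write $x=(s,t,z)\in\mathbb R^L\times\mathbb R^L\times\mathbb R^{n'-2L}$ and $y=s-t$. The scenarios are $\omega=0$ and $\omega=(j,\zeta)$ with $1\le j\le K$ and $\zeta=\pm1$. Define
$$F(x,0)=\begin{pmatrix}5s+2t-5e\\ 2s+t-e\\ z\end{pmatrix},\qquad F(x,(j,\zeta))=\begin{pmatrix}s+2t-e+\frac1{40}\bar B_{j,\zeta}^Tz\\ 2s+5t-5e-\frac1{40}\bar B_{j,\zeta}^Tz\\ z+\frac1{40}B_{j,\zeta}\hat y\end{pmatrix}.$$
For $\sigma\in\{\pm1\}^K$ and a parameter $\gamma\in(0,1/2]$, assign the probabilities
$$\mathbb P_\sigma(0)=\frac12,\qquad\mathbb P_\sigma(j,\zeta)=\frac{1+\gamma\zeta\sigma_j}{4K}.$$

Each $M(\omega)$ is symmetric. Without the coupling between $(s,t)$ and $z$, its eigenvalues are $3\pm2\sqrt2$ and $1$. The coupling has norm at most $2\sqrt2/40$, so the spectrum lies in $[1/10,6]$. Also $\|q(\omega)\|\le6\sqrt L$. Hence the rescaled map $x\mapsto F(\sqrt Lx,\omega)/(6\sqrt L)$ defines a problem in $\mathcal S_{n'}$.

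We continue in the unscaled variables, where $\theta^*$ is the optimal value over the ball of radius $\sqrt L$. An $\varepsilon$-solution of the rescaled problem gives a point $x\ge0$ with
$$\theta(x)\le\theta^*+36L\varepsilon,\qquad p(x)\le36L\varepsilon^2.\tag{3.2}$$

(ii) *Approximate solutions.* Let $x=(s,t,z)$ satisfy (3.2). Scenario $0$ gives $p(x)\ge\|z\|^2/2$, so $\|z\|\le9\sqrt L\,\varepsilon$. The functions $\sqrt\theta$ and $\sqrt p$ are 7-Lipschitz, and $\theta^*\le\theta(0)\le36L$. Therefore $x'=(s,t,0)$ satisfies
$$\theta(x')\le\theta^*+CL\varepsilon,\qquad p(x')\le CL\varepsilon^2.\tag{3.3}$$
Put $w_a=w(s_a,t_a)$ for $1\le a\le L$. Since $p(x')\ge\|w\|^2/2$, we have $\|w\|\le C\sqrt L\,\varepsilon$.

Let $\beta=(1+\gamma K^{-1}\sum_j\sigma_j)/3200$. By (3.1),
$$\theta(x')\ge\sum_{a=1}^L\big(g(s_a,t_a)+\beta y_a^2\big)+\beta L-\frac{\gamma}{3200}H_\sigma(y).\tag{3.4}$$
By Lemma 3.2, the right side is at least
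$$\big(\tfrac92+2\beta\big)L-CL\varepsilon-\frac\gamma{3200}H_\sigma(y).$$

On the other hand, the point $((y^\sigma)_+,(y^\sigma)_-,0)$ is feasible, has norm $\sqrt L$, and gives equality in (3.4). Hence
$$\theta^*\le\big(\tfrac92+2\beta\big)L-\frac{\gamma}{3200}H_\sigma(y^\sigma).$$
Lemma 3.2 also gives $\|y\|\le\sqrt L+\|w\|\le C\sqrt L$. Combining these estimates with (3.3), we find an absolute constant $C_2$ such that
$$H_\sigma(y)\ge H_\sigma(y^\sigma)-C_2L\varepsilon/\gamma,\qquad0\le h_j(y)\le C_2L\quad(1\le j\le K).\tag{3.5}$$

(iii) *Information in the sample.* We finish with a version of Assouad's argument [20]. Set $\gamma=2C_2\varepsilon/(c_1\delta)$, which is at most $1/2$ if $c$ is small. Suppose that a method using $N$ scenarios succeeds with probability at least $2/3$ for every $\sigma$. Let $y$ be computed from its output, and put $Z_j=\min\{h_j(y)/L,\,C_2\}$. For uniformly random $\sigma$, (3.5) gives
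$$\mathbb E\Big|\frac1K\sum_j\sigma_jZ_j\Big|\ge\frac23\,\mathbb E\Big(\frac{H_\sigma(y^\sigma)}L-\frac{C_2\varepsilon}\gamma\Big)_+\ge\frac{c_1\delta}3.\tag{3.6}$$

The likelihood of $(\omega_1,\dots,\omega_N)$ factors over $j$. Given the sample, the signs $\sigma_j$ are therefore independent, with some means $m_j$. The number $\mathbb E|m_j|$ is the total variation distance between the laws of the sample given $\sigma_j=1$ and given $\sigma_j=-1$.

Two laws $\mathbb P_\sigma$ that differ only in $\sigma_j$ have relative entropy
$$\frac\gamma{2K}\log\frac{1+\gamma}{1-\gamma}\le\frac{2\gamma^2}K .$$
By Pinsker's inequality and convexity, $\mathbb E|m_j|\le\gamma\sqrt{N/K}$. Write $\sigma_j=m_j+(\sigma_j-m_j)$, and condition on the sample and on the method's own randomness. This bounds the left side of (3.6) by
$$C_2\big(\gamma\sqrt{N/K}+K^{-1/2}\big).$$
For $K\ge C\delta^{-2}$ we conclude that $\gamma\sqrt{N/K}\ge c\delta$, which is the assertion. ∎

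The proof uses only an upper bound on $\theta^*$ and does not restrict the norm of the output. The lower bound therefore also holds for (1.2) without the ball constraint.

**Theorem 3.4.** (i) For all $n$ and $0<\varepsilon\le1$,
$$N_*(n,\varepsilon)\le N_{\rm MC}(n,\varepsilon)\le N_*(\lceil C\varepsilon^{-4}n\rceil,\,c\varepsilon^8)+C\varepsilon^{-8}.$$

(ii) Let $\varphi\ge1$ be nondecreasing with $\varphi(2n)=O(\varphi(n))$. Then $N_*(n,\varepsilon)=O(\varphi(n))$ for every fixed $\varepsilon$ if and only if $N_{\rm MC}(n,\varepsilon)=O(\varphi(n))$ for every fixed $\varepsilon$.

*Proof.* Let $K=N_{\rm MC}(n,\varepsilon)-1$ and $\delta=c_0\varepsilon^4/2$. If $K<C\delta^{-2}$, then (i) holds. Otherwise $K^{-1/2}\le\delta$, and Theorem 2.2(ii) forces $R(n,K)\ge\delta$. Apply Theorem 3.3 with an accuracy equal to a small multiple of $\delta^2$. The resulting lower bound is at least $2K\ge N_{\rm MC}(n,\varepsilon)$. This proves (i), and (ii) follows from (i). ∎

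## 4. Necessary sample sizes

By Theorem 3.3, it remains to bound $R$ from below.

### 4.1. Two preliminary lemmas

The first lemma is the classical decoding of Reed–Muller codes along lines [21].

**Lemma 4.1.** Let $Q\ge4$ be a power of two, let $d\ge1$, and put $K=\binom{Q-2+d}d$. There are an integer $L\in[Q^d,2Q^d]$ and vectors $y^\sigma\in\{\pm1\}^L$, $\sigma\in\{\pm1\}^K$, with the following property. For each $j$, all but one of the $L$ coordinates can be partitioned into blocks $E$ of size $Q$ such that
$$\prod_{a\in E}y^\sigma_a=\sigma_j\qquad\text{for every such block and every }\sigma .$$

*Proof.* Polynomials of total degree at most $Q-2$ form a $K$-dimensional space of functions on $\mathbb F_Q^d$. So there are points $a_1,\dots,a_K$ at which their values can be prescribed freely. Let $\chi:\mathbb F_Q\to\{\pm1\}$ be a nontrivial additive character. Choose a polynomial $P_\sigma$ in this space with $\chi(P_\sigma(a_j))=\sigma_j$ for all $j$.

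Let $y^\sigma$ have the coordinate $\chi(P_\sigma(a))$ for each point $a$, and one further coordinate, equal to $1$, for each direction of lines. A block for $j$ consists of a line through $a_j$, with $a_j$ removed and the direction of the line added.

Since $\sum_{t\in\mathbb F_Q}t^i=0$ for $0\le i\le Q-2$, the values of $P_\sigma$ on any line sum to zero. In characteristic two this gives the product formula. ∎

We shall use the quadratic spline
$$\Phi(t):=(t+3)_+^2-3(t+1)_+^2+3(t-1)_+^2-(t-3)_+^2 .$$
It equals $6-2t^2$ for $|t|\le1$, equals $(3-|t|)^2$ for $1\le|t|\le3$, and vanishes elsewhere. Consequently $\Phi$ is 4-Lipschitz, and
$$0\le\Phi\le6=\Phi(0),\qquad\Phi(t)\le6-t^2+t^4/8.\tag{4.1}$$

**Lemma 4.2.** Let $\Lambda\ge1$, and let $G_j\in\mathbb R^{m\times l}$ and $f_j\in\mathbb R^m$ have norms at most $\Lambda\sqrt m$. Suppose that vectors $x^\sigma\in\mathbb R^l$ with $\|x^\sigma\|\le1$ satisfy
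$$\mathbb E\,\frac1{Km}\sum_{j=1}^K\sigma_j\sum_{i=1}^m\Phi\big((G_jx^\sigma+f_j)_i\big)\ge\delta.\tag{4.2}$$
Then $R(\max\{m,l\},K)\ge\delta/(128\Lambda^2)$.

*Proof.* For $b\in\{\pm1,\pm3\}$,
$$\frac1m\sum_i\big((G_jx+f_j)_i+b\big)_+^2=16\Lambda^2\Big\|\Big(\frac{G_jx+f_j+be}{4\Lambda\sqrt m}\Big)_+\Big\|^2,$$
and the affine map on the right is admissible in Definition 2.1. The moduli of the coefficients of $\Phi$ sum to 8, and $-\sigma$ has the same law as $\sigma$. Hence the left side of (4.2) is at most $128\Lambda^2R(\max\{m,l\},K)$. ∎

### 4.2. The case of fixed accuracy

We expand $y^\sigma$ in a frame that depends on $j$. The squared coefficients form a probability distribution whose entropy depends slightly on $\sigma_j$. A tensor power turns this small difference into a large difference in sparsity, which sparse random linear forms can detect.

Taking powers and then hashing is a standard way to compare entropies in the theory of zero-knowledge proofs [7]. Reading a Reed–Muller codeword through a nonlinear function of amplitudes also appears, in another form, in [1].

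**Lemma 4.3.** Let $Q$ be a positive multiple of 4, and let $S$ and $\Pi$ be the sum and the product of $Q$ independent uniform signs. Put $Y=S^2/Q$ and $\mu_\pm=\mathbb E[Y\log Y\mid\Pi=\pm1]$, with $0\log0=0$. Then
$$0\le\mu_\pm\le\log Q,\qquad\mathbb E[Y\log^2Y\mid\Pi]\le7,\qquad\mu_+-\mu_-\ge\tfrac12Q^{-3/2}.$$

*Proof.* Since $\mathbb E\Pi=\mathbb E[\Pi S^2]=0$, we have $\mathbb E[Y\mid\Pi]=1$. The first claim follows from Jensen's inequality and $Y\le Q$. The second follows from $Y\log^2Y\le1+Y^2$ and $\mathbb E[Y^2\mid\Pi]\le2\,\mathbb EY^2\le6$.

For the third, put
$$J(s)=\int_0^\infty\Big(\cos\xi s-1+\tfrac12\xi^2s^2\,\mathbf 1_{\{\xi\le1\}}\Big)\frac{d\xi}{\xi^3}.$$
A change of variable gives $J(s)=s^2J(1)+\frac14s^2\log s^2$. Moreover, $\mathbb E[\Pi\cos\xi S]=\operatorname{Re}(\mathrm i\sin\xi)^Q=\sin^Q\xi$. Therefore
$$\mu_+-\mu_-=\frac2Q\,\mathbb E[\Pi S^2\log S^2]=\frac8Q\int_0^\infty\frac{\sin^Q\xi}{\xi^3}\,d\xi .$$
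The integrand is nonnegative. For $|\xi-\pi/2|\le Q^{-1/2}$ we have $\sin^Q\xi\ge(1-\frac1{2Q})^Q\ge\frac12$ and $\xi^3\le10$. So the integral is at least $Q^{-1/2}/10$. ∎

**Theorem 4.4.** There are absolute constants $c,\delta_0,\varepsilon_0>0$ such that the following hold for all sufficiently large $n$.

(i) $R(n,K)\ge\delta_0$ for some $K\ge\exp\big(c(\log n/\log\log n)^{1/4}\big)$.

(ii) For all $0<\varepsilon\le\varepsilon_0$,
$$N_*(n,\varepsilon)\ge\varepsilon^{-2}\exp\big(c(\log n/\log\log n)^{1/4}\big).$$

*Proof.* Let $Q$ be a large power of two, and apply Lemma 4.1 with $d=Q-2$. Then $K\ge2^{Q-2}$. Put $\bar y^\sigma=y^\sigma/\sqrt{L-1}$.

*Step 1: the frames.* Let $D_0=2^{Q-1}(L-1)/Q$. Define $T_j:\mathbb R^L\to\mathbb R^{D_0}$ by
$$(T_jx)_{E,\eta}=2^{-(Q-1)/2}\sum_{a\in E}\eta_ax_a .$$
Here $E$ runs over the blocks for $j$, and $\eta$ runs over the sign vectors on $E$ with product $1$. The coordinates of a uniformly chosen such $\eta$ are pairwise independent uniform signs. Hence $\|T_jx\|^2=\sum_E\sum_{a\in E}x_a^2$. In particular, $\|T_j\|\le1$ and $\|T_j\bar y^\sigma\|=1$.

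For each block, $(\eta_ay_a^\sigma)_{a\in E}$ runs over all sign vectors with product $\sigma_j$. Thus, for a uniformly chosen index $i$, the number $D_0(T_j\bar y^\sigma)_i^2$ has the law of $Y$ given $\Pi=\sigma_j$. Now choose $i$ with probability $(T_j\bar y^\sigma)_i^2$ instead. By Lemma 4.3, $\log(D_0(T_j\bar y^\sigma)_i^2)$ then has mean $\mu_{\sigma_j}$ and variance at most 7.

*Step 2: tensor powers.* Put
$$\alpha=\mu_+-\mu_-,\qquad k=10^7Q^3,\qquad D=D_0^k,\qquad\nu=D^{-1}\exp\big(k(\mu_++\mu_-)/2\big).$$
Since $0\le\mu_\pm\le\log Q\le\log D_0$, we have $1/D\le\nu\le1$.

Fix $j$ and $\sigma$, and consider the unit vector $w=(T_j\bar y^\sigma)^{\otimes k}\in\mathbb R^D$. If $i$ is chosen with probability $w_i^2$, then $\log(Dw_i^2)$ is a sum of $k$ independent copies of the variable in Step 1. By Chebyshev's inequality,
$$\big|\log(Dw_i^2)-k\mu_{\sigma_j}\big|\le k\alpha/4\tag{4.3}$$
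fails with probability at most $112/(k\alpha^2)\le10^{-4}$.

Let $w'$ agree with $w$ on the indices satisfying (4.3) and vanish elsewhere. Then $\|w-w'\|\le1/100$. Since $\exp(k\alpha/4)\ge100$, every nonzero coordinate of $w'$ satisfies
$$(w_i')^2\ge100\nu\ \text{ if }\sigma_j=1,\qquad(w_i')^2\le\nu\ \text{ if }\sigma_j=-1.\tag{4.4}$$

*Step 3: sparse linear forms.* Let $g\in\mathbb R^D$ have independent coordinates, equal to $\pm\nu^{-1/2}$ with probability $\nu/2$ each and to $0$ otherwise. Then $\mathbb Eg_i^2=1$ and $\mathbb Eg_i^4=1/\nu$. Since $\Phi$ is 4-Lipschitz,
$$|\mathbb E\Phi(g^Tw)-\mathbb E\Phi(g^Tw')|\le0.04 .$$

If $\sigma_j=1$, then $w'$ has at most $1/(100\nu)$ nonzero coordinates by (4.4). Hence $g^Tw'=0$ with probability at least $0.99$, and $\mathbb E\Phi(g^Tw)\ge5.9$.

If $\sigma_j=-1$, then $\mathbb E(g^Tw')^2\ge1-10^{-4}$, while (4.4) gives
$$\mathbb E(g^Tw')^4\le3+\nu^{-1}\sum_i(w_i')^4\le4 .$$
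By (4.1), $\mathbb E\Phi(g^Tw)\le5.55$.

Averaging over $\sigma$ as well, we obtain for every $j$
$$\mathbb E\Big[\sigma_j\,\Phi\big(g^TT_j^{\otimes k}(\bar y^\sigma)^{\otimes k}\big)\Big]\ge\frac{5.9-5.55}2>\frac16.\tag{4.5}$$

*Step 4: a matrix of bounded norm.* Let $G$ have $m=100D^2$ independent rows distributed as $g^T$. In the Frobenius norm,
$$\mathbb E\|m^{-1}G^TG-I\|_F^2\le(D/\nu+D^2)/m\le1/50 .$$
So $\|G\|>2\sqrt m$ has probability at most $1/450$.

Put $G_j=2GT_j^{\otimes k}$, $f_j=0$ and $x^\sigma=\frac12(\bar y^\sigma)^{\otimes k}$. For large $Q$ we have $L-1\ge k$, and hence
$$\|x^\sigma\|^2=\tfrac14\big(1+\tfrac1{L-1}\big)^k\le1 .$$
As a function of $G$, the left side of (4.2) is at most 6, and by (4.5) its mean exceeds $1/6$. Since $1/6-6/450>1/8$, it is at least $1/8$ for some $G$ with $\|G\|\le2\sqrt m$. Lemma 4.2, with $\Lambda=4$, gives
$$R(\max\{m,L^k\},K)\ge2^{-14}=:\delta_0 .$$

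*Step 5: the dimension.* Since $\log D_0$ and $\log L$ are $O(Q\log Q)$, we have $\log\max\{m,L^k\}\le CQ^4\log Q$. Given $n$, take the largest power of two $Q$ with $CQ^4\log Q\le\log n$. Then $Q\ge c(\log n/\log\log n)^{1/4}$, and (i) follows from $K\ge2^{Q-2}$.

For (ii), apply (i) in dimension $\lfloor\delta_0n/C\rfloor$ and use Theorem 3.3 with $\delta=\delta_0$. Constant factors are absorbed by decreasing $c$. ∎

**Remark 4.5.** By matrix concentration, the quantity in Definition 2.1 is $O(\sqrt{\log(2n)/N})$ when the positive part is omitted. Theorem 4.4(i) shows that, with the positive part, no power of $\log n$ can replace this logarithm.

For comparison, the shortest locally decodable codes with a bounded number of queries that we know of encode $K$ bits in length $2^{2^{O((\log\log K)^2)}}$ [22]. Used directly, in the manner of [3], they guarantee only $K=\exp((\log n)^{o(1)})$. The number of nonzero entries in a row of our matrices is unbounded, and we make no claim about such codes.

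### 4.3. The case of high accuracy

When $\varepsilon$ is small, no amplification is needed, and Theorem 2.2(i) is nearly sharp.

**Theorem 4.6.** Put $\ell=(\log n\log\log n)^{1/2}$. For all sufficiently large $n$ and $0<\varepsilon\le\exp(-C\ell)$,
$$\exp(-C\ell)\,n\varepsilon^{-2}\le N_*(n,\varepsilon)\le N_{\rm MC}(n,\varepsilon)\le Cn\varepsilon^{-2}\log(2/\varepsilon).$$
In particular, both numbers equal $n^{1+2a+o(1)}$ when $\varepsilon=n^{-a}$ with fixed $a>0$.

*Proof.* Only the first inequality remains to be proved. In Lemma 4.1, put $x^\sigma=y^\sigma/\sqrt L$. For a block $E$, the affine function
$$k_E(x)=\tfrac12\Big(Q-\sqrt L\sum_{a\in E}x_a\Big)$$
counts, at $x=x^\sigma$, the negative coordinates of $y^\sigma$ in $E$. This count is even exactly when $\sigma_j=1$.

Let $G_jx+f_j$ have the entries $3(k_E(x)-i)$, where $E$ is a block for $j$ and $i\in\{0,2,\dots,Q\}$. The number $m$ of entries lies in $[L/4,L]$, and $\|G_j\|,\|f_j\|\le3Q\sqrt m$. Since $\Phi$ vanishes at nonzero multiples of 3, the left side of (4.2) equals $3/(Q/2+1)$. Lemma 4.2 gives
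$$R(L,K)\ge\delta:=cQ^{-3}.$$

Now choose the power of two $Q$ in $[\exp\ell,\,2\exp\ell)$, and let $d$ be the largest integer with $Q^{d+4}\le n$. For large $n$ we have $CL/\delta\le n$. Also $d\le(\log n)/\ell$, so $d\log(2d)\le\ell$ and
$$K\ge\frac{(Q-1)^d}{d!}\ge\frac{Q^d}{(2d)^d}\ge n\exp(-C\ell)\ge C\delta^{-2}.$$
Theorem 3.3 completes the proof. ∎

## 5. Conclusions

For affine data of bounded norm, the single quantity $R(n,N)$ governs the sample size of both the Monte Carlo penalty method and the best possible method, up to the changes of parameters in Theorem 3.4. At every sufficiently small fixed accuracy, the worst-case sample size exceeds all powers of $\log n$, even for well-conditioned symmetric matrices. It is nevertheless $o(n)$. At polynomially small accuracy its exponent is determined exactly.

We have not determined the growth rate at fixed accuracy, which lies between $\exp((\log n)^{1/4-o(1)})$ and $O(n/\log n)$. The upper bounds concern global minimizers of (1.3) and do not address the cost of computing them.

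## References

1. S. Aaronson, PDQP/qpoly = ALL, *Quantum Inf. Comput.* 18 (2018).
2. N. Alon, S. Ben-David, N. Cesa-Bianchi and D. Haussler, Scale-sensitive dimensions, uniform convergence, and learnability, *J. ACM* 44 (1997).
3. J. Briët, Z. Dvir and S. Gopi, Outlaw distributions and locally decodable codes, *Proc. ITCS*, 2017; arXiv:1609.06355.
4. J. Briët, A. Naor and O. Regev, Locally decodable codes and the failure of cotype for projective tensor products, *Electron. Res. Announc. Math. Sci.* 19 (2012).
5. X. Chen and M. Fukushima, Expected residual minimization method for stochastic linear complementarity problems, *Math. Oper. Res.* 30 (2005).
6. V. Feldman, Generalization of ERM in stochastic convex optimization: the dimension strikes back, *Proc. NIPS*, 2016.
7. O. Goldreich and S. Vadhan, Comparing entropies in statistical zero knowledge with applications to the structure of SZK, *Proc. IEEE Conference on Computational Complexity*, 1999.
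8. V. Guigues, A. Juditsky and A. Nemirovski, Non-asymptotic confidence bounds for the optimal value of a stochastic program, *Optim. Methods Softw.* 32 (2017).
9. G. Gürkan, A. Y. Özge and S. M. Robinson, Sample-path solution of stochastic variational inequalities, *Math. Program.* 84 (1999).
10. B. S. Kashin, Diameters of some finite-dimensional sets and classes of smooth functions, *Izv. Akad. Nauk SSSR Ser. Mat.* 41 (1977).
11. J. Katz and L. Trevisan, On the efficiency of local decoding procedures for error-correcting codes, *Proc. STOC*, 2000.
12. O. Lepski, A. Nemirovski and V. Spokoiny, On estimation of the $L_r$ norm of a regression function, *Probab. Theory Related Fields* 113 (1999).
13. G.-H. Lin, Combined Monte Carlo sampling and penalty method for stochastic nonlinear complementarity problems, *Math. Comp.* 78 (2009).
14. G.-H. Lin and M. Fukushima, New reformulations for stochastic nonlinear complementarity problems, *Optim. Methods Softw.* 21 (2006).
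15. H. Liu and J. Tong, Metric entropy-free sample complexity bounds for sample average approximation in convex stochastic programming, arXiv:2401.00664.
16. A. Nemirovski, A. Juditsky, G. Lan and A. Shapiro, Robust stochastic approximation approach to stochastic programming, *SIAM J. Optim.* 19 (2009).
17. D. Russo and J. Zou, Controlling bias in adaptive data analysis using information theory, *Proc. AISTATS*, 2016.
18. A. Shapiro, D. Dentcheva and A. Ruszczyński, *Lectures on Stochastic Programming: Modeling and Theory*, SIAM, 2009.
19. J. A. Tropp, User-friendly tail bounds for sums of random matrices, *Found. Comput. Math.* 12 (2012).
20. A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.
21. S. Yekhanin, Locally decodable codes, *Found. Trends Theor. Comput. Sci.* 6 (2012).
22. *Quasipolynomial-size private simultaneous messages, improved PIR and LDC*, preprint, arXiv:2612.15483, 2026.
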